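\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bsX}{\boldsymbol{X}}
\newcommand{\bsZ}{\boldsymbol{Z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Kf}{\mathcal{K}}
\newcommand{\Bias}{\mathcal{B}}
\newcommand{\Neg}{\mathcal{N}}
\newcommand{\Mel}{\mathcal{M}}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\gap}{gap}

\title{Sharp bounds on the finite-window bias of\\
Gibbs sampling estimates of Shapley effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

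\begin{document}
\maketitle

\begin{abstract}
Shapley effects of dependent inputs can be estimated by starting conditional
Gibbs samplers from an exact joint draw. Hirono and Goda remove the resulting
finite-window bias by a meeting correction. We determine how large the bias
can be without it. For the random scan, the absolute biases of the $d$ effects
sum to at most a constant times $d^{1/4}(\log d)^{-1/2}\sigma^2$, where
$\sigma^2$ is the output variance, for every window and every model. The last
iterate of a sufficiently long run attains this order. For long time averages
with a fixed burn-in fraction, the sharp order is
$d^{1/4}(\log d)^{-3/2}\sigma^2$. The lower bounds also hold for the systematic
scan. They come from Gaussian linear models, with vector-valued inputs and
depending on the run length, in which a group of inputs receives a negative
total effect of the stated size. More generally, we determine the worst-case
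random-scan bias of long windows of any shape up to universal constants. The
only shapes that guarantee nonnegative effects are mixtures of exponential
laws.
\end{abstract}

\noindent\textbf{Key words.} variance-based sensitivity analysis, Shapley
effects, dependent inputs, Gibbs sampler, burn-in, operator monotone functions

\smallskip
\noindent\textbf{MSC codes.} 65C05, 65C40, 47A63, 46B70

\section{Introduction}\label{sec:intro}

Shapley effects divide the variance $\sigma^2$ of a model output among its $d$
inputs \cite{O14}. The shares are nonnegative and add up to $\sigma^2$ under
any input dependence \cite{SNS16,OP17}. In particular, the shares of any group
of inputs add up to a number in $[0,\sigma^2]$.

Estimating these effects requires draws from many conditional distributions.
Hirono and Goda \cite{HG26}, extending the permutation estimator of
\cite{G21}, obtain them by Markov chain Monte Carlo (MCMC). They start each
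conditional chain at an exact joint draw, average over a window of iterations
$k,\ldots,m$, and add a meeting correction \cite{GR14,JOA20} that makes the
result unbiased. Their experiments give mixed evidence on the need for this
correction. The uncorrected average is often as accurate as the corrected one,
but in their flood model it assigns significantly negative effects to two
inputs \cite[Section~4.5]{HG26}. We ask how far the uncorrected average can be
from the true allocation, and whether a better window can replace the
correction. No coupling across conditional targets affects the answer, because
the bias depends only on the marginal chains.

For the random-scan Gibbs sampler one might expect a total error of at most
$O(\sigma^2)$. Every chain is stationary, every conditional variance is
underestimated by at most $\sigma^2$, and releasing a further input can only
increase the Dirichlet form. We show that this expectation is false. As the run
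length grows, the worst-case sum of absolute biases has order
\begin{equation}\label{eq:intro}
 \frac{d^{1/4}}{(\log d)^{1/2}}\,\sigma^2\quad\text{if }k=m,
 \qquad
 \frac{d^{1/4}}{(\log d)^{3/2}}\,\sigma^2\quad\text{if }k/m\to\alpha<1.
\end{equation}
The first expression is also an upper bound, up to a constant, for every window
of any length. The lower bounds hold for the systematic scan as well. They use
Gaussian models with vector-valued inputs and linear responses, chosen
according to the run length, in which the uncorrected effects of one group of
inputs add up to a \emph{negative} number of the order \eqref{eq:intro}. For
the last iterate of the random scan, a polynomially large bias can remain after
$\delta\log d$ relaxation times, for any $\delta<1/4$.

Both rates follow from one characterization. For the random scan, geometric
windows always give nonnegative effects. The worst-case bias of any other long
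window equals, up to universal constants, the cost of approximating it by a
signed mixture of geometric windows, with the approximation error weighted by
$\sqrt d$.

Several related ideas are known. Comparisons of asymptotic variances rest on
the fact that resolvents preserve the order of reversible kernels
\cite{CPS90,T98}, and our observation on geometric windows is an instance of
it. Finite-time behavior need not respect such comparisons, and extra updates
can delay mixing \cite{H11}; see \cite{FK13,PW13} for positive results under
stochastic monotonicity. The effect of a different error, that of a learned
predictor, on Shapley importances is studied in \cite{L27}. We know of no
earlier sharp bound on the dimension dependence of the MCMC bias. Our main
external tool is Ameur's solution of the Calder\'on problem for Hilbert couples
\cite{A03}. We use it to show that, along a chain of subsets and for long runs,
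the resolvent order is essentially the only constraint on the spectral measures
of conditional Gibbs samplers.

Section~\ref{sec:prelim} defines the finite-window effects and recalls the
operator theory. Section~\ref{sec:main} proves the characterization.
Section~\ref{sec:windows} evaluates it for specific windows, and
Section~\ref{sec:conclusion} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

A \emph{model} consists of an input $\bsX=(X_1,\ldots,X_d)\sim\rho$, with
components in standard Borel spaces, and a response $f\in L^2(\rho)$ with
variance $\sigma^2>0$. We center $f$. The model is \emph{Gaussian linear} if
the $X_j$ are vectors with a nondegenerate joint Gaussian law and $f$ is
linear. We write $[d]=\{1,\ldots,d\}$, $-u=[d]\setminus u$, and
$\mu(g)=\int g\,\mathrm d\mu$. The symbol $\preceq$ denotes the order of
self-adjoint operators, and the norm of a signed measure is its total
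variation.

\subsection{Shapley effects}

For a set function $c$ on the subsets of $[d]$, let $\Sh_j(c)$ be the expected
change in $c$ caused by $j$ when the indices are added in uniformly random
order. The Shapley effects are
\[
 \phi_j=\Sh_j(C),\qquad C(u)=\EE\bigl[\VV[f(\bsX)\,|\,\bsX_{-u}]\bigr].
\]
If $c$ is nondecreasing and $c(\emptyset)=0$, then $\Sh(c)$ is nonnegative and
$\|\Sh(c)\|_1=c([d])$. Without monotonicity we have the following standard
bound.

\begin{lemma}[Bounded set functions]\label{lem:bounded}
We have $\|\Sh(c)\|_2\le\pi\max_u|c(u)|$, and hence
$\|\Sh(c)\|_1\le\pi\sqrt d\,\max_u|c(u)|$.
\end{lemma}

\begin{proof}
Let $U_p$ contain each index independently with probability $p$. The variables
$e_{p,j}=(\one\{j\in U_p\}-p)/\sqrt{p(1-p)}$, $j\in[d]$, are orthonormal.
Generating the order by independent uniform arrival times gives, as in
\cite{O72},
\[
 \Sh_j(c)=\int_0^1\EE[c(U_p\cup\{j\})-c(U_p\setminus\{j\})]\,\mathrm dp
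 =\int_0^1\frac{\EE[c(U_p)e_{p,j}]}{\sqrt{p(1-p)}}\,\mathrm dp .
\]
Apply the Minkowski and Bessel inequalities, and use
$\int_0^1(p(1-p))^{-1/2}\,\mathrm dp=\pi$.
\end{proof}

\subsection{Finite-window effects}

Let $P_j=\EE[\,\cdot\,|\,\bsX_{-\{j\}}]$ be the Gibbs update of input $j$. It is
an orthogonal projection on $L^2(\rho)$. We consider two kernels that update
only the inputs in $u$:
\[
 K_u=I-\frac1d\sum_{j\in u}(I-P_j)\quad\text{(random scan)},\qquad
 K_u=\prod_{j\in u}P_j\quad\text{(systematic scan)}.
\]
The random scan draws an index from $[d]$ and stays put if that input is
frozen, so that one index can be shared by all subsets. The systematic scan
visits $u$ in increasing order, as in \cite[Section~4.2]{HG26}.

Start the chain $(\bsZ_t^u)_{t\ge0}$ with kernel $K_u$ at $\bsX$. A
\emph{window} is a random integer $T\ge1$, independent of the chain, whose law
gives the averaging weights. Define
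\begin{equation}\label{eq:CT}
 C_T(u)=\tfrac12\EE\bigl[(f(\bsX)-f(\bsZ_T^u))^2\bigr]
 =\langle f,(I-\EE[K_u^T])f\rangle,\qquad \phi_j^T=\Sh_j(C_T).
\end{equation}
Here $K_u^T$ is a power; transposes are written $\top$. If $T$ is uniform on
$\{k,\ldots,m\}$, then $\phi^T$ is the mean of the estimator in
\cite[Section~3.3]{HG26} with its meeting correction omitted. The difference
$C(u)-C_T(u)$ is an averaged conditional autocovariance, so its absolute value
is at most $C(u)\le\sigma^2$.

For either scan, the worst-case bias and the worst-case negative mass are
\[
 \Bias_d(T)=\sup\frac1{\sigma^2}\sum_{j=1}^d|\phi_j^T-\phi_j|,\qquad
 \Neg_d(T)=\sup\frac1{\sigma^2}\sum_{j=1}^d\max\{-\phi_j^T,0\},
\]
with suprema over all models with $d$ inputs. Since $\phi_j\ge0$,
Lemma~\ref{lem:bounded} gives $\Neg_d(T)\le\Bias_d(T)\le\pi\sqrt d$.

A sequence of windows $(T_m)$ has \emph{shape} $\Theta$ if $T_m/m$ converges in
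law to a random variable $\Theta$ with values in $(0,\infty)$. For any such
variable, put
\[
 g_\Theta(x)=1-\EE[e^{-\Theta x}],\qquad x\in[0,\infty].
\]
This function is continuous on the compact interval $[0,\infty]$ and increases
from $0$ to $1$. For an exponential variable with rate $z>0$, it equals
\[
 h_z(x)=\frac{x}{x+z}.
\]

\subsection{Operator monotone functions}

The \emph{spectral measure} of an operator $A\succeq0$ at a vector $v$ is the
measure $\mu$ with $\mu(g)=\langle v,g(A)v\rangle$. A function $g$ is
\emph{operator monotone} if $0\preceq A\preceq B$ implies $g(A)\preceq g(B)$
for matrices of every size. Each $h_z$ has this property, as does the logarithm
on positive definite operators. By Loewner's theorem \cite[Chapter~V]{B97}, a
continuous function $g$ on $[0,\infty]$ with $g(0)=0$ and $g(\infty)=1$ is
operator monotone exactly when $g=\int h_z\,\lambda(\mathrm dz)$ for a
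probability measure $\lambda$ on $(0,\infty)$.

We call probability measures $\mu_0,\ldots,\mu_p$ on $[0,\infty]$
\emph{ordered} if
\[
 \mu_0(h_z)\le\mu_1(h_z)\le\cdots\le\mu_p(h_z)\qquad\text{for every }z>0.
\]
The next statement is the finite-dimensional case of the main result of
\cite{A03}. In the terminology of that paper, $\langle v,h_{1/t}(A)v\rangle$ is
the quadratic $K$-functional of $v$ for the squared norms $\|v\|^2$ and
$\langle v,Av\rangle$.

\begin{theorem}[Ameur]\label{thm:ameur}
Let $A$ and $B$ be positive definite operators on finite-dimensional complex
Hilbert spaces $H$ and $H'$. Suppose that $v\in H$ and $v'\in H'$ satisfy
$\langle v,h_z(A)v\rangle\le\langle v',h_z(B)v'\rangle$ for every $z>0$. Then
there is a linear map $S\colon H'\to H$ with
\[
 Sv'=v,\qquad S^*S\preceq I,\qquad S^*AS\preceq B.
\]
\end{theorem}

\section{Worst-case bias of finite-window effects}\label{sec:main}

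For real $g\in C[0,\infty]$ and $r\ge1$, define
\begin{equation}\label{eq:K}
 \Kf(g,r)=\inf_\lambda\left\{\|\lambda\|
 +r\Bigl\|g-\int h_z\,\lambda(\mathrm dz)\Bigr\|_\infty\right\},
\end{equation}
where $\lambda$ ranges over finite signed measures on $(0,\infty)$. This is a
seminorm in $g$ and is unchanged by rescaling the argument of $g$. It satisfies
$\Kf(g,r)\le r\|g\|_\infty$ and $\Kf(h_z,r)\le1$. Evaluation at infinity gives
$\Kf(g_\Theta,r)\ge1$.

We show that $\Kf(g_\Theta,\sqrt d)$ is the order of the worst-case bias. After
proving the upper bound, we realize arbitrary ordered measures first by
increasing matrices and then by Gaussian Gibbs samplers. Duality in
\eqref{eq:K} supplies the measures for the lower bound.

\subsection{Upper bound}

\begin{proposition}[Upper bound for every window]\label{prop:upper}
For the random scan and every window $T$,
$\Bias_d(T)\le1+\pi\Kf(g_T,\sqrt d)$.
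\end{proposition}

\begin{proof}
Normalize $\sigma^2=1$. For $u\subseteq u'$ we have
$0\preceq K_{u'}\preceq K_u\preceq I$. Let $\mu_u$ be the image under $-\log$
of the spectral measure of $K_u$ at $f$. It is a probability measure on
$[0,\infty]$, and $C_T(u)=\mu_u(g_T)$ by \eqref{eq:CT}.

Apply operator monotonicity of the logarithm and of $h_z$ to
$(K_u+\varepsilon I)/(1+\varepsilon)$, and let $\varepsilon\to0$. This shows
that $u\mapsto\mu_u(h_z)$ is nondecreasing. It vanishes at $\emptyset$ and is
at most one, so its Shapley vector has $\ell^1$ norm at most one. Now write
$g_T=\int h_z\,\lambda(\mathrm dz)+e$. Linearity and Lemma~\ref{lem:bounded}
give
\[
 \|\phi^T\|_1\le\|\lambda\|+\pi\sqrt d\,\|e\|_\infty .
\]
Take the infimum over $\lambda$ and use $\|\phi\|_1=1$.
\end{proof}

\subsection{Increasing matrices with prescribed spectral measures}

\begin{lemma}[Realization by matrices]\label{lem:chain}
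Let $\mu_0,\ldots,\mu_p$ be ordered. There are real symmetric matrices
$0\preceq L_0\preceq\cdots\preceq L_p$ and a unit vector $v$ such that, for
all $i$, the spectral measure of $L_i$ at $v$ is as close as desired to $\mu_i$
in the weak topology on $[0,\infty]$.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and put $q=1+\varepsilon$. We first reduce to finite
supports in $(0,\infty)$. The map
$\vartheta(x)=(x+\varepsilon)/(1+\varepsilon x)$ takes $[0,\infty]$ to
$[\varepsilon,1/\varepsilon]$. Each $h_z\circ\vartheta$ has the form
$a+bh_{z'}$ with $b>0$ and $z'=(z+\varepsilon)/(1+\varepsilon z)$. Thus the
images of the $\mu_i$ under $\vartheta$ are ordered. Next, push the $i$th image
forward by $x\mapsto q^{\lceil\log_qx\rceil+i}$. This value lies between $q^ix$
and $q^{i+1}x$. Since $h_z$ is increasing and $h_z(q^ix)=h_{z/q^i}(x)$, the
order is again preserved. The resulting measures converge to the original ones
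as $\varepsilon\to0$, and we denote them again by $\mu_i$.

We construct $L_i$ inductively so that its spectral measure at $v$ is the image
of $\mu_i$ under $x\mapsto q^ix$. Let $L_0$ be multiplication by $x$ on
$L^2(\mu_0)$, with $v=1$. Suppose that $L_0,\ldots,L_{i-1}$ have been
constructed on $H$. Let $B$ be multiplication by $q^{i-1}x$ on
$H'=L^2(\mu_i)$, and let $v'=1$. The restriction of $L_{i-1}$ to the cyclic
subspace of $v$ is positive definite. Theorem~\ref{thm:ameur} therefore gives a
contraction $S\colon H'\to H$ with $Sv'=v$ and $S^*L_{i-1}S\preceq B$.

The map $V=(S,(I-S^*S)^{1/2})$ is an isometry from $H'$ into $H\oplus H'$.
Because $\|Sv'\|=\|v'\|$, we have $Vv'=(v,0)$. Extend $v$ and
$L_0,\ldots,L_{i-1}$ by zero to $H\oplus H'$, and set
\[
 L_i=qVBV^*+\frac q{q-1}\|L_{i-1}\|(I-VV^*).
\]
For $a\in H'$ and $b$ orthogonal to the range of $V$, the Cauchy--Schwarz
inequality gives
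\[
 \langle Va+b,L_{i-1}(Va+b)\rangle
 \le q\langle a,Ba\rangle+\frac q{q-1}\|L_{i-1}\|\,\|b\|^2 .
\]
Hence $L_{i-1}\preceq L_i$. The spectral measure of $L_i$ at $Vv'$ is that of
$qB$ at $v'$, which completes the induction. Finally, regard the complex space
as a real space of twice the dimension and take $\varepsilon$ small.
\end{proof}

\subsection{Gaussian models}

Fix windows $(T_m)$ with shape $\Theta$. For $\gamma>0$, put
\[
 g^\gamma(x)=h_\gamma(x)\,g_\Theta(x+\gamma).
\]
Then $g^\gamma(0)=0$ and $g^\gamma(\infty)=1$. Moreover, $g^\gamma\to g_\Theta$
uniformly as $\gamma\to0$, because $g_\Theta$ is uniformly continuous and
vanishes at zero. For the random scan, let $\gap$ denote the infimum of the
spectral gaps of the conditional chains, over nonempty $u$ and frozen values.

In the following model, several inputs hold nearly exact copies of the same
latent variable. That variable can move only if all of its holders are
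released, and it then moves on the time scale $m$.

\begin{lemma}[Slow latent variables]\label{lem:gauss}
Let $(S_a)$ be a finite family of subsets covering $[d]$, each of size
$s_a\ge2$. Let $w_a$ and $v$ be vectors in a Euclidean space, with $\|v\|=1$,
and put
\begin{equation}\label{eq:Lambda}
 \Lambda_u=\sum_{a:\,S_a\subseteq u}w_aw_a^\top .
\end{equation}
For either scan and every $\gamma>0$, there are Gaussian inputs and linear
responses, indexed by $m$, with $\sigma^2\le1$ and
\[
 C_{T_m}(u)\longrightarrow\langle v,g^\gamma(\Lambda_u)v\rangle
 \qquad\text{for every }u\subseteq[d].
\]
The inputs are nondegenerate. For the random scan,
$\liminf_m m\gap\ge\gamma$.
\end{lemma}

\begin{proof}
\emph{The model.}
Let $W$ have columns $w_a$, and put $Q=W^\top W+\gamma I$ and $\beta=W^\top v$.
Input $j$ consists of the coordinates $x_{a,j}$ with $j\in S_a$. Let $Ex$ be
the vector of averages $(Ex)_a=s_a^{-1}\sum_{j\in S_a}x_{a,j}$. Take
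$f(x)=\beta^\top Ex$, and let $\bsX$ be centered Gaussian with precision matrix
\[
 G=mG_0+E^\top QE,\qquad
 G_0=\bigoplus_a\kappa_a\bigl(I-s_a^{-1}\one\one^\top\bigr).
\]
Here $\kappa_a=1/(d(s_a-1))$ for the random scan and $\kappa_a=2/(s_a-1)$ for
the systematic scan. The matrix $G$ is positive definite and $E\bsX$ has
covariance $Q^{-1}$. Thus
$\sigma^2=\beta^\top Q^{-1}\beta=\langle v,h_\gamma(WW^\top)v\rangle\le1$.

\emph{The conditional chain.}
Fix $u\ne\emptyset$, and restrict $G$, $G_0$, and the columns of $E$ to the
coordinates held by inputs in $u$. One transition multiplies the expected
deviation from the conditional mean by $A=I-M^{-1}G$; see \cite{RS97}. For the
random scan, $M$ is $d$ times the block-diagonal part of $G$, with one block per
input. For the systematic scan, it is the block lower-triangular part,
including the diagonal. With $c=E^\top\beta$, a deterministic window $t$ gives
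\begin{equation}\label{eq:gauss-C}
 C_t(u)=c^\top(I-A^t)G^{-1}c=\sum_{i=0}^{t-1}c^\top A^iM^{-1}c .
\end{equation}
Write $M=mM_0+M_1$, where $M_0$ is the corresponding part of $G_0$. It is
triangular with positive diagonal and does not couple different indices $a$.
Then
\begin{gather*}
 A=R+m^{-1}F+O(m^{-2}),\qquad R=I-M_0^{-1}G_0,\\
 F=-M_0^{-1}E^\top QE+M_0^{-1}M_1M_0^{-1}G_0 .
\end{gather*}

\emph{The fast dynamics.}
Call $a$ active if $S_a\subseteq u$. Let $J$ have one column for each active
$a$, namely the indicator of its coordinates. These columns span the kernel of
$G_0$. The choice of $\kappa_a$ gives $J^\top M_0J=I$. Hence
$\Pi=JJ^\top M_0$ is a projection onto that kernel, and $R\Pi=\Pi R=\Pi$.

Let $D_0$ be the diagonal of $G_0$. The matrix $M_0+M_0^\top-G_0$ equals $D_0$
for the systematic scan and $2dD_0-G_0$ for the random scan. It is positive
definite in both cases, since $G_0\preceq2D_0$ and $d\ge2$. The identity
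\[
 G_0-R^\top G_0R=(M_0^{-1}G_0)^\top(M_0+M_0^\top-G_0)(M_0^{-1}G_0)
\]
shows that $R$ strictly contracts the norm $(x^\top G_0x)^{1/2}$ on $\ker\Pi$.
Therefore $R^i\to\Pi$.

\emph{The slow dynamics.}
Let $Q_u$, $\beta_u$, and $W_u$ be the restrictions to active indices. Since
$G_0\Pi=0$, we have $\Pi F\Pi=-JQ_uJ^\top M_0$. By first-order perturbation
theory for a semisimple eigenvalue \cite[Chapter~II]{K95}, a similarity
transformation tending to the identity makes $A$ block diagonal. The block on
$\ker\Pi$ tends to $R$, and the block on the range of $\Pi$ is
$I+m^{-1}\Pi F\Pi+O(m^{-2})$. Consequently,
\[
 A^{\lfloor sm\rfloor}\longrightarrow Je^{-sQ_u}J^\top M_0\qquad(s>0),
\]
and these powers are uniformly bounded for bounded $s$. If $t/m\to\theta$,
then \eqref{eq:gauss-C} converges to
$\int_0^\theta\beta_u^\top e^{-sQ_u}\beta_u\,\mathrm ds$. As $0\le C_t(u)\le2$,
we may average over the window to obtain
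\[
 C_{T_m}(u)\longrightarrow\beta_u^\top Q_u^{-1}g_\Theta(Q_u)\beta_u
 =\langle v,g^\gamma(\Lambda_u)v\rangle .
\]
The last equality uses $Q_u=W_u^\top W_u+\gamma I$, $\beta_u=W_u^\top v$, and
$\Lambda_u=W_uW_u^\top$.

\emph{The spectral gap.}
The block form shows that each eigenvalue of $A$ either stays away from one or
equals $1-(\lambda+o(1))/m$ for an eigenvalue $\lambda\ge\gamma$ of $Q_u$. This
bounds the random-scan gap on linear functions. On the $n$th Wiener chaos of
the conditional law, $P_j$ acts as the $n$th tensor power of its restriction
$p_j$ to linear functions. Since $p_j$ is an orthogonal projection,
$p_j^{\otimes n}\preceq p_j\otimes I^{\otimes(n-1)}$. Summing over $j\in u$
shows that the gap is attained on linear functions.
\end{proof}

\begin{proposition}[Realization by Gibbs samplers]\label{prop:realize}
Let $d\ge2$, let $\mu_0,\ldots,\mu_p$ be ordered, and let $\iota$ be a
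nondecreasing function from the subsets of $[d]$ to $\{0,\ldots,p\}$. Fix
$\gamma,\eta>0$ and either scan. For every sufficiently large $m$, there are
nondegenerate Gaussian inputs and a linear response with $\sigma^2\le1$ and
\[
 \bigl|C_{T_m}(u)-\one\{1,2\in u\}\,\mu_{\iota(u)}(g^\gamma)\bigr|\le\eta
 \qquad\text{for every }u\subseteq[d].
\]
For the random scan, they also satisfy $m\gap\ge\gamma-\eta$.
\end{proposition}

\begin{proof}
Take $L_0,\ldots,L_p$ and $v\in\RR^n$ from Lemma~\ref{lem:chain}, and put
$\Delta_i=L_i-L_{i-1}$. Let $c_i(u)$ count the sets $S$ with
$\{1,2\}\subseteq S\subseteq u$ and $\iota(S)\ge i$. For $b>0$, define
$\Lambda_u$ on vectors $(x,y_1,\ldots,y_p)\in(\RR^n)^{p+1}$ by the quadratic
form
\[
 \one\{1,2\in u\}\Bigl(x^\top L_0x
 +\sum_{i=1}^p\|\Delta_i^{1/2}x-by_i\|^2\Bigr)
 +b^4\sum_{i=1}^pc_i(u)\|y_i\|^2 .
\]
This is a sum of positive semidefinite forms indexed by the subsets of $u$ that
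contain $\{1,2\}$. Splitting them into rank-one terms gives the representation
\eqref{eq:Lambda}. A term with $S_a=[d]$ and $w_a=0$ ensures the covering
condition.

If $\{1,2\}\not\subseteq u$, then $\Lambda_u=0$. Otherwise, $c_i(u)\ge1$ exactly
when $i\le\iota(u)$. For $z>0$, the Schur complement of $\Lambda_u+zI$ on the
$x$ coordinates is then
\[
 zI+L_0+\sum_{i=1}^p\frac{b^4c_i(u)+z}{b^2+b^4c_i(u)+z}\,\Delta_i
 \longrightarrow zI+L_{\iota(u)}\qquad(b\to\infty).
\]
By convergence of Stieltjes transforms, the spectral measure of $\Lambda_u$ at
$(v,0,\ldots,0)$ converges weakly to that of $L_{\iota(u)}$ at $v$. Choose the
approximation in Lemma~\ref{lem:chain} first, then $b$, and then apply
Lemma~\ref{lem:gauss}.
\end{proof}

\subsection{Lower bound}

We now choose ordered measures along which $\mu_i(g^\gamma)$ alternately rises
and falls. We then arrange that one group of inputs is usually responsible for
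the falls.

\begin{proposition}[A group with negative total effect]\label{prop:lower}
Let $d\ge74$, let $\gamma,\eta>0$, and take either scan. For every sufficiently
large $m$, there are nondegenerate Gaussian inputs, a linear response with
$\sigma^2\le1$, and a set $I_2\subseteq[d]$ such that
\[
 \sum_{j\in I_2}\phi_j^{T_m}\le\frac14+\eta-\frac{\Kf(g^\gamma,\sqrt d)}{1440}.
\]
For the random scan, they also satisfy $m\gap\ge\gamma-\eta$.
\end{proposition}

\begin{proof}
Put $n=\lfloor\sqrt{(d-2)/72}\rfloor\ge1$ and $\Kf_0=\Kf(g^\gamma,2n)$. Since
$\sqrt d/9\le2n\le\sqrt d$, we have $\Kf_0\ge\Kf(g^\gamma,\sqrt d)/9$.

\emph{The measures.}
By the Hahn--Banach theorem, some linear functional on $C[0,\infty]$ is
dominated by $\Kf(\cdot,2n)$ and takes the value $\Kf_0$ at $g^\gamma$. Write
it as $2n\nu$ for a signed measure $\nu$. Then
\[
 \|\nu\|\le1,\qquad|\nu(h_z)|\le\frac1{2n}\quad(z>0),\qquad
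 \nu(g^\gamma)=\frac{\Kf_0}{2n}.
\]
Complete the positive and negative parts of $\nu$ to probability measures
$\nu_1$ and $\nu_0$, respectively, by adding mass at zero. Define
\[
 \mu_i=\frac12\Bigl(1-\frac i{2n}\Bigr)\delta_0+\frac i{4n}\delta_\infty
 +\frac12\nu_{i\bmod2},\qquad i=0,\ldots,2n.
\]
Each increment of $\mu_i(h_z)$ is $1/(4n)\pm\nu(h_z)/2\ge0$, so these measures
are ordered. On the other hand,
\begin{equation}\label{eq:zigzag}
 \mu_i(g^\gamma)-\mu_{i-1}(g^\gamma)=\frac{1-(-1)^i\Kf_0}{4n}.
\end{equation}

\emph{The subsets.}
Put $b=18n$ and $s=2nb=36n^2$. Choose disjoint sets
$I_1,I_2\subseteq\{3,\ldots,d\}$ of size $s$, and let
\[
 \iota(u)=\#\{r\in[n]:|u\cap I_1|\ge(2r-1)b\}
 +\#\{r\in[n]:|u\cap I_2|\ge2rb\}.
\]
Let $c(u)=\one\{1,2\in u\}\mu_{\iota(u)}(g^\gamma)$, and add the indices in
random order. A member of $I_2$ changes $c$ only if it is the $(2rb)$th member
of $I_2$ for some $r\in[n]$ and is preceded by both $1$ and $2$. The change is
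then one of the two values in \eqref{eq:zigzag}.

Call the order balanced if $\bigl||u\cap I_1|-|u\cap I_2|\bigr|<b$ for every
prefix $u$. By the reflection principle, the probability of an unbalanced order
is at most
\[
 2\binom{2s}{s+b}\Big/\binom{2s}{s}\le2e^{-b^2/(s+b)}\le2e^{-6}<\frac1{200}.
\]
In a balanced order, the $(2rb)$th member of $I_2$ moves $\iota$ from $2r-1$ to
$2r$. Condition on the relative order of $I_1\cup I_2$, which determines
balance. This member has rank $q\ge rs/n$ in that order, so it is preceded by
both $1$ and $2$ with probability
\[
 \frac{q(q+1)}{(2s+1)(2s+2)}\ge\frac{r^2}{9n^2}.
\]
These probabilities sum to at least $n/27$. Hence the members of $I_2$ cause,
in expectation, at least $(199/200)(n/27)$ changes with even $i$ and at most
$n/200$ changes with odd $i$. The difference exceeds $n/40$, and there are at
most $n$ changes in total. By \eqref{eq:zigzag},
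\[
 \sum_{j\in I_2}\Sh_j(c)\le\frac14-\frac{\Kf_0}{160}.
\]
Apply Proposition~\ref{prop:realize} with a sufficiently small tolerance.
\end{proof}

\begin{theorem}[Worst-case bias of a window shape]\label{thm:main}
Let $(T_m)$ have shape $\Theta$. For the random scan and every $d$,
\[
 \frac{\Kf(g_\Theta,\sqrt d)}{1440}-\frac14
 \le\liminf_{m\to\infty}\Neg_d(T_m)
 \le\limsup_{m\to\infty}\Bias_d(T_m)
 \le1+\pi\Kf(g_\Theta,\sqrt d).
\]
The first inequality also holds for the systematic scan. For both scans it
remains true when $\Neg_d$ is restricted to Gaussian linear models.
\end{theorem}

\begin{proof}
The first inequality is trivial if its left side is nonpositive, which includes
all $d<74$. Otherwise, apply Proposition~\ref{prop:lower} with small $\gamma$
and $\eta$. A nonzero finite-window effect forces $\sigma^2>0$, and division by
$\sigma^2\le1$ can only increase the negative mass. Let $\eta\to0$ and
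$\gamma\to0$, using the uniform convergence of $g^\gamma$ to $g_\Theta$.

The increasing functions $g_{T_m}(\cdot/m)$ converge pointwise on $[0,\infty]$
to the continuous function $g_\Theta$, and hence uniformly. Scale invariance
gives $\Kf(g_{T_m},\sqrt d)\to\Kf(g_\Theta,\sqrt d)$. The last inequality now
follows from Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Nonnegativity}

\begin{theorem}[Windows that preserve nonnegativity]\label{thm:sign}
For the random scan, if $T$ is a mixture of geometric laws on
$\{1,2,\ldots\}$, then $\Neg_d(T)=0$ and $\Bias_d(T)\le2$ for every $d$.
Conversely, suppose that $(T_m)$ has a shape that is not a mixture of
exponential laws. Then $\liminf_m\Neg_d(T_m)>0$ for either scan and every
$d\ge3$.
\end{theorem}

\begin{proof}
If $\PP(T=t)=(1-q)q^{t-1}$ with $0<q<1$, then
\[
 \EE[K_u^T]=\frac{1-q}q\bigl((I-qK_u)^{-1}-I\bigr).
\]
This operator decreases with $u$, as does $K_u$, which is the case $q=0$. Thus
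$C_T$ is nondecreasing, and the same holds for mixtures. Since
$C_T([d])\le\sigma^2$, the first claim follows.

In the converse case, Loewner's theorem and uniqueness of Laplace transforms
show that $g_\Theta$ is not operator monotone. There are therefore matrices
$0\preceq A\preceq B$ whose spectral measures $\mu_0,\mu_1$ at some unit vector
satisfy $\mu_1(g_\Theta)<\mu_0(g_\Theta)$. These measures are ordered, and the
strict inequality persists for $g^\gamma$ with small $\gamma$. Apply
Proposition~\ref{prop:realize} with $\iota(u)=\one\{3\in u\}$. In the set
function being approximated, index $3$ has Shapley value
$(\mu_1(g^\gamma)-\mu_0(g^\gamma))/3<0$.
\end{proof}

If $\Theta$ is a mixture of exponential laws, then $T_m=\lceil m\Theta\rceil$
is a mixture of geometric laws. Theorem~\ref{thm:sign} therefore identifies
exactly the shapes compatible with nonnegativity for the random scan.

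\section{Specific windows}\label{sec:windows}

We evaluate \eqref{eq:K} by Fourier analysis in the variable $y=\log x$, the
usual device for quantifying the instability of Laplace inversion
\cite{MP78,ES08}. In this variable, $h_1$ is the logistic distribution function
and $1-e^{-x}$ is a Gumbel distribution function. Their characteristic
functions are $|\Gamma(1+\mathrm i\xi)|^2$ and $\Gamma(1+\mathrm i\xi)$. The
second decays at half the exponential rate of the first. This turns the weight
$\sqrt d$ in Theorem~\ref{thm:main} into $d^{1/4}$.

\subsection{Estimates of the approximation cost}

\begin{lemma}[Fourier estimates]\label{lem:fourier}
Let $g(x)=\int(1-e^{-\theta x})\,w(\mathrm d\theta)$ for a finite signed measure
$w$ on $(0,\infty)$. Suppose that
$\Mel(\xi)=\int\theta^{-\mathrm i\xi}\,w(\mathrm d\theta)$ is continuously
differentiable.
\begin{enumerate}
\item[(a)] If $\kappa\ge2$, and $\Mel\ne0$ and $|\Mel'|\lesssim|\Mel|$ on
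$[\kappa-1,\kappa+1]$, then
\[
 \Kf(g,e^{\pi\kappa})\gtrsim|\Mel(\kappa)|\,\kappa^{-1/2}e^{\pi\kappa/2}.
\]
\item[(b)] If $|\Mel(\xi)|+|\Mel'(\xi)|\lesssim(1+|\xi|)^{-p}$ on $\RR$ for some
$p\ge0$, then
\[
 \Kf(g,r)\lesssim r^{1/2}(\log r)^{-p-1/2}\qquad(r\ge\sqrt2).
\]
\end{enumerate}
The implied constants depend only on those in the hypotheses and on $p$.
\end{lemma}

\begin{proof}
The functions $g(e^y)$ and $h_z(e^y)$ are distribution functions of measures
with Fourier transforms
\[
 \chi(\xi)=\Gamma(1+\mathrm i\xi)\Mel(\xi)
 \qquad\text{and}\qquad
 z^{\mathrm i\xi}|\Gamma(1+\mathrm i\xi)|^2,
\]
respectively. We use the standard estimates
\begin{equation}\label{eq:stirling}
 |\Gamma(1+\mathrm i\xi)|^2=\frac{\pi\xi}{\sinh\pi\xi}
 \asymp(1+|\xi|)e^{-\pi|\xi|},\qquad
 \frac{\Gamma'}{\Gamma}(1\pm\mathrm i\xi)=\log(1+|\xi|)+O(1).
\end{equation}
For a compactly supported $C^1$ function $a$ and any real $y_0$, the
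Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:L1}
 \int\Bigl|\int a(\xi)e^{\pm\mathrm i\xi y}\,\mathrm d\xi\Bigr|\,\mathrm dy
 \lesssim\|a\|_2+\|a'-\mathrm iy_0a\|_2 .
\end{equation}
Fix a smooth even function $\omega\ge0$, supported in $[-1,1]$, with
$\sum_{n\in\mathbb Z}\omega(\xi-n)=1$. Its integral is one.

(a) Put $a(\xi)=\omega(\xi-\kappa)\chi(\kappa)/\chi(\xi)$ and
$\Psi(y)=\int a(\xi)e^{\mathrm i\xi y}\,\mathrm d\xi$. On the support of $a$, we
have $\chi'/\chi=\mathrm i\log(1+\kappa)+O(1)$. Hence $|a|\lesssim1$. Applying
\eqref{eq:L1} to $\xi a(\xi)$ with $y_0=-\log(1+\kappa)$ gives
$\|\Psi'\|_1\lesssim\kappa$. Define the linear functional
$\ell(q)=-\int\Psi'(y)q(e^y)\,\mathrm dy$. This bound, integration by parts, and
\eqref{eq:stirling} give
\[
 |\ell(q)|\lesssim\kappa\|q\|_\infty,\qquad
 \ell(g)=\int a\chi=\chi(\kappa),\qquad
 |\ell(h_z)|\lesssim\kappa e^{-\pi\kappa}.
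\]
Applying $\ell$ to any decomposition in \eqref{eq:K} yields
$|\chi(\kappa)|\lesssim\kappa e^{-\pi\kappa}\Kf(g,e^{\pi\kappa})$. The claim
follows from \eqref{eq:stirling}.

(b) Let $\kappa=\lceil(\log r)/\pi\rceil$ and
$a_n(\xi)=\omega(\xi-n)\Mel(\xi)/\Gamma(1-\mathrm i\xi)$. Let $\zeta$ be the
real function with Fourier transform $\sum_{|n|\le\kappa}a_n$, and let $\lambda$
be the image of $\zeta(y)\,\mathrm dy$ under $z=e^y$. Applying \eqref{eq:L1} to
each $a_n$ with $y_0=\log(1+|n|)$ gives
\[
 \|\lambda\|\lesssim\sum_{|n|\le\kappa}(1+|n|)^{-p-1/2}e^{\pi|n|/2}
 \lesssim\kappa^{-p-1/2}e^{\pi\kappa/2}.
\]
In the variable $y$, the remainder $g-\int h_z\,\lambda(\mathrm dz)$ is the
distribution function of a signed measure with Fourier transform
$\chi(\xi)\sum_{|n|>\kappa}\omega(\xi-n)$. By Fourier inversion, its supremum
norm is at most
\[
 \frac1{2\pi}\int_{|\xi|\ge\kappa}\frac{|\chi(\xi)|}{|\xi|}\,\mathrm d\xi
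 \lesssim\kappa^{-p-1/2}e^{-\pi\kappa/2}.
\]
Since $e^{\pi\kappa}\asymp r$, the two bounds prove the claim.
\end{proof}

\subsection{Last iterates and time averages}

\begin{theorem}[Sharp dimension dependence]\label{thm:rates}
Consider the random scan.
\begin{enumerate}
\item[(a)] For every window $T$ and every $d\ge2$,
$\Bias_d(T)\lesssim d^{1/4}(\log d)^{-1/2}$, with a universal constant.
\item[(b)] Let $T_m=m$ and $p=0$, or let $T_m$ be uniform on
$\{k_m,\ldots,m\}$ with $k_m/m\to\alpha\in[0,1)$ and $p=1$. For all
sufficiently large $d$,
\[
 \frac{d^{1/4}}{(\log d)^{p+1/2}}\lesssim\liminf_{m\to\infty}\Neg_d(T_m)
 \le\limsup_{m\to\infty}\Bias_d(T_m)\lesssim\frac{d^{1/4}}{(\log d)^{p+1/2}} .
\]
The constants and the threshold for $d$ depend only on $\alpha$.
\end{enumerate}
The lower bound in (b) is attained by Gaussian linear models and also holds for
the systematic scan.
\end{theorem}

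\begin{proof}
For the shape $\Theta=1$ we have $\Mel=1$. For $\Theta$ uniform on $(\alpha,1)$,
\[
 \Mel(\xi)=\frac{1-\alpha^{1-\mathrm i\xi}}{(1-\alpha)(1-\mathrm i\xi)},
\]
where the numerator has modulus between $1-\alpha$ and $2$ and a bounded
derivative. In both cases, $|\Mel'|\lesssim|\Mel|\asymp(1+|\xi|)^{-p}$.
Lemma~\ref{lem:fourier}, with $r=e^{\pi\kappa}=\sqrt d$, gives
$\Kf(g_\Theta,\sqrt d)\asymp d^{1/4}(\log d)^{-p-1/2}$ for large $d$. Thus (b)
follows from Theorem~\ref{thm:main}. For a deterministic window, (a) follows
from Proposition~\ref{prop:upper}, scale invariance, and
Lemma~\ref{lem:fourier}(b). For a general window, $\phi^T$ is an average of the
vectors for deterministic windows.
\end{proof}

\begin{remark}[Size of the meeting correction]
Whenever the estimator of \cite{HG26} is unbiased, its vector of meeting
corrections has mean $\phi-\phi^T$. In the models of
Theorem~\ref{thm:rates}(b), the expected $\ell^1$ norm of that vector is
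therefore at least of order $d^{1/4}(\log d)^{-p-1/2}\sigma^2$, for every choice
of the couplings within and across targets. The vector being estimated has
$\ell^1$ norm $\sigma^2$.
\end{remark}

\subsection{Burn-in under a spectral gap}

The large bias is not confined to runs shorter than the relaxation time
$1/\gap$.

\begin{corollary}[Logarithmic burn-in]\label{cor:gap}
Consider the random scan. If $T\ge k$ almost surely, then every model satisfies
\[
 \|\phi^T-\phi\|_1\le\pi\sqrt d\,e^{-k\gap}\sigma^2 .
\]
Conversely, fix $\delta\in(0,1/4)$. For all sufficiently large $d$, and then all
sufficiently large $m$, there is a Gaussian linear model with
$m\gap\ge\delta\log d$ in which the window $T=m$ gives
\[
 \sum_{j=1}^d\max\{-\phi_j^T,0\}\gtrsim
 \frac{d^{1/4-\delta}}{(\log d)^{1/2}}\,\sigma^2 .
\]
\end{corollary}

\begin{proof}
Since $K_u\succeq0$, we have $0\le C(u)-C_T(u)\le e^{-k\gap}C(u)$.
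Lemma~\ref{lem:bounded} gives the first claim.

For the second, take $\Theta=1$, $\gamma=1+\delta\log d$, and
$\kappa=(\log d)/(2\pi)$. Let $Y$ be exponential with rate $\gamma$. Then
\[
 g^\gamma=h_\gamma-e^{-\gamma}g,\qquad
 g(x)=h_\gamma(x)e^{-x}=g_{1+Y}(x)-(1-e^{-x}).
\]
For this $g$, we have $\Mel(\xi)=\EE[(1+Y)^{-\mathrm i\xi}]-1$ and
$|\Mel'|\le\EE[Y]\le1$. The inequality $|\log(1+Y)-Y|\le Y^2/2$ gives
\[
 \Bigl|\Mel(\xi)+\frac{\mathrm i\xi}{\gamma+\mathrm i\xi}\Bigr|
 \le\frac{|\xi|}{\gamma^2}.
\]
For large $d$, we have $\gamma\le2\kappa$, and $\kappa/\gamma^2\to0$ as
$d\to\infty$. Hence $|\Mel|$ is bounded below on $[\kappa-1,\kappa+1]$.
Lemma~\ref{lem:fourier}(a) and the seminorm property give
\[
 \Kf(g^\gamma,\sqrt d)+1\ge e^{-\gamma}\Kf(g,\sqrt d)
 \gtrsim d^{1/4-\delta}(\log d)^{-1/2}.
\]
Apply Proposition~\ref{prop:lower} with $\eta=1$.
\end{proof}

In these models, every $C(u)$ is reproduced with relative error at most
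$d^{-\delta}$, while the negative mass relative to $\sigma^2$ tends to infinity.
For the last iterate, a run of order $\log d$ relaxation times is thus necessary
and sufficient to guarantee a bounded $\ell^1$ bias relative to $\sigma^2$,
although every chain starts in stationarity.

\section{Concluding remarks}\label{sec:conclusion}

Omitting the meeting correction can cause an error much larger than the variance
being allocated. For the random-scan Gibbs sampler we have determined the worst
case for every shape of long window, including the logarithmic factors for last
iterates and time averages. Geometric windows avoid negative mean effects and
keep the $\ell^1$ bias below $2\sigma^2$. Their drawback is slow decay of the
bias. By Jensen's inequality, a mixture of exponential laws with mean one
satisfies $\EE[e^{-\Theta x}]\ge1/(1+x)$. Hence no shape with finite mean both
guarantees nonnegativity and damps fast modes exponentially, as burn-in does.

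The lower bounds are worst-case statements. The models depend on $d$ and $m$,
their inputs are vectors of large dimension, and we have not quantified how
large $m$ must be. The constants are far from optimized. The growth concerns
sums of effects over groups, since the Euclidean bias never exceeds
$\pi\sigma^2$ by Lemma~\ref{lem:bounded}. The negative values in the flood model
of \cite{HG26} arise from independence Metropolis updates, which our upper
bound does not cover.

Two questions remain open. For the systematic scan, the worst-case exponent for
last iterates and time averages lies between $1/4$ and $1/2$, and we do not know
its value. We also do not know whether the exponent $1/4$ is attained with
binary or scalar Gaussian inputs.

\end{document}
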